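# A sharp threshold for bounds consistency of the alldifferent constraint on random domains with holes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds consistency propagators for the alldifferent constraint are fast because they treat every domain as an interval. López-Ortiz, Quimper, Tromp and van Beek tested the limits of this approach on a single constraint over $n$ random subintervals of $[1,n]$ whose interior values are deleted with probability $p$. In this paper we determine how well the best possible search can do on these problems, for fixed $0<p<1$ and large $n$. For solvers that reason about the constraint only through Hall intervals, the least possible number of failures has a power-law tail with exponent exactly $\log_2(1/p)$. Its expectation is bounded when $p<1/2$ and exponential when $p>1/2$. The lower bound allows range consistency, any branching heuristic, restarts, and nogood learning over the original variables. The upper bound uses bounds consistency and a branching rule guided by a maximum matching. We also show that if the propagator skips values that belong to no domain, such a rule can keep any given moment of the number of failures bounded, whatever the value of $p$.

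## 1 Introduction

A constraint solver must balance the cost of propagation against the search that propagation saves. For the alldifferent constraint there are several choices. Régin [17] enforces domain consistency using matchings. Leconte [13] enforces range consistency using Hall intervals. Puget [16], Mehlhorn and Thiel [15], and López-Ortiz, Quimper, Tromp and van Beek [14] enforce bounds consistency, the last two in linear time once the bounds are sorted.

Little can be gained by speeding up a call to such a propagator. The remaining weakness is that it ignores the holes in the domains. To measure this weakness, López-Ortiz et al. [14] introduce random problems in which each interior value of a domain is deleted with probability $p$. These problems are easy for domain consistency. Under two standard variable orderings, they find that bounds and range consistency do worse as the holes multiply. This leaves open how much of the loss a better search could recover.

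Several studies bear on this question. Bessiere et al. [3] obtain domain consistency from bounds consistency by enumerating the intervals of each domain, at a cost exponential in the number of holes. Bessiere et al. [5] show that no CNF decomposition of polynomial size enforces domain consistency. Both are worst-case results. Downing et al. [7] add explanations to the propagators, so that a solver can learn from its failures. Gomes et al. [8, 9] observe heavy tails in the cost of backtracking, which restarts often remove. Chen et al. [6] derive such tails in abstract tree models, and Jia and Moore [12] study them for particular algorithms that color random graphs. We know of no earlier result giving an exact tail exponent for the best possible search with learning.

In this paper we prove such a result for the random problems of [14]. The exponent is $\log_2(1/p)$. It is the same for plain backtracking with bounds consistency as for a learning solver with range consistency. For $p>1/2$, rare problems therefore make the expected cost exponential under every heuristic and restart policy. For $p<1/2$, a branching rule that consults a maximum matching has a bounded expected number of failures. We also show that backtracking with the lexicographic ordering used in [14] is exponential for every fixed $0<p<1$, and that a small change to the propagator removes the threshold.

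## 2 Background

We begin with the local consistencies, and then define the random problems and the solvers to which the lower bound applies.

A *problem* is a single alldifferent constraint over $n$ variables with nonempty domains $dom(x)\subseteq[1,n]$. The *hull* of $x$ is the smallest interval containing $dom(x)$. A value $v$ of $x$ has an *interval support* if some injective assignment gives $v$ to $x$ and gives every other variable a value in its hull. *Range consistency* removes all values without an interval support. *Bounds consistency* removes such a value only when it is the smallest or largest in its domain. A *failure* occurs when a domain becomes empty. A value is *dead* if it belongs to no domain. Since there are $n$ variables and $n$ values, a problem with a dead value has no solution.

We use Hall's theorem [11]: a finite family of sets has distinct representatives if and only if every $k$ of the sets together contain at least $k$ elements. For a family of intervals, this says that no interval $I$ contains more than $|I|$ members of the family.

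**Definition 1 (Random problem)** In the problem $\mathcal A(n,p)$ the domains are independent. For each variable, two independent uniform values of $[1,n]$ are sorted to give $a\le b$. The domain is $[a,b]$, with each of $a+1,\dots,b-1$ deleted independently with probability $p$.

Throughout, $p\in(0,1)$ is fixed, $n$ is large, $\log$ is to base 2, and
$$\alpha=\log(1/p).$$
Constants may depend on $p$ and on the exponents named in a statement, but not on $n$.

A *box* is a set of assignments of the form $B=\prod_x B_x$ with $B_x\subseteq dom(x)$. We write $B[x=v]$ for $B$ with $B_x$ replaced by $\{v\}$. For an interval $I$ and a set $S$ of more than $|I|$ variables, the *Hall box* $H(I,S)$ consists of the assignments that place all of $S$ in $I$. It contains no solution.

**Definition 2 (Refutation)** Suppose that we are given a list of boxes, called nogoods.

(i) *Propagation* from a box $D$ repeatedly removes a value $v$ from $D_x$ when $D[x=v]$ is contained in a nogood or in a Hall box. It fails when some $D_x$ is empty.

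(ii) A *refutation* of length $\ell$ is a sequence of boxes $B_1,\dots,B_\ell$, ending with $\prod_x dom(x)$, such that propagation from each $B_i$ with nogoods $B_1,\dots,B_{i-1}$ fails.

(iii) An *interval solver* is a solver such that every run that proves unsatisfiability with $f$ failures yields a refutation of length at most $2f$.

By Hall's theorem, propagation removes every value that has no interval support. It therefore covers range consistency, bounds consistency, and the removal of assigned values from other domains.

Backtracking with any of these is an interval solver, however it chooses a variable and partitions its domain. Indeed, a tree with $f$ leaves has fewer than $2f$ nodes, and their boxes in postorder form a refutation. A clause learning solver with literals $x\le v$ and $x=v$ and Hall interval explanations [7] is also an interval solver, with or without restarts. The assignments that falsify a learned clause form a box, and propagation from this box reproduces the conflict. The definition does not cover solvers that introduce new variables, use cutting planes, or add redundant constraints justified by other reasoning.

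**Example 1** Let five variables have the domain $\{1,2,4,5\}$. The value 3 is dead, so there is no solution. Every hull is $[1,5]$, so range consistency removes nothing. Once three variables have been placed on the same side of 3, bounds consistency fails.

## 3 Our result

In this section we prove the following two theorems.

**Theorem 1 (Lower bound)** *For every $\eta>0$ there is a $c>0$ such that the following holds for all large $n$ and all $1\le t\le 2^{cn}$. With probability at least $c\,t^{-\alpha-\eta}$, the problem $\mathcal A(n,p)$ has no solution and every interval solver fails at least $t$ times on it.*

**Theorem 2 (Upper bound)** *For every $0<\beta<\alpha$ there is a polynomial-time branching rule under which the number $F$ of failures of backtracking with bounds consistency on $\mathcal A(n,p)$ satisfies $\mathbb E[F^\beta]=O(1)$. In particular, $\Pr[F\ge t]=O(t^{-\beta})$.*

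The rule in Theorem 2 computes a maximum matching, which already decides the problem. Its purpose is to show that the exponent in Theorem 1 is exact.

**Corollary 1 (Threshold)** *Let $\beta>0$. The least value of $\mathbb E[F^\beta]$ over interval solvers is $O(1)$ if $p<2^{-\beta}$ and $2^{\Omega(n)}$ if $p>2^{-\beta}$. In particular, the expected number of failures has a threshold at $p=1/2$.*

**Proof:** The first case is Theorem 2. For the second, apply Theorem 1 with $\eta<\beta-\alpha$ and $t=2^{cn}$. ∎

The description in [14] can also be read as choosing $[a,b]$ uniformly among all intervals. This multiplies the probability of a problem by $(n/(n+1))^n2^{z}$, where $z$ is its number of singleton domains. The factor is at least $1/e$, and $\mathbb E[2^{qz}]\le\exp(2^q)$ for every $q>0$. Our lower bounds thus transfer directly, and our moment bounds transfer by Hölder's inequality, starting from a slightly larger $\beta$.

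The intuition for the exponent is as follows. A value interior to $K$ hulls is dead with probability $p^K$. An interval solver then has to consider about $2^K$ ways of placing these variables on its two sides. We must show that learning offers no shortcut, and that no other obstruction has a heavier tail.

### 3.1 Traps

A *switch* consists of $2m$ variables, for some $m$, and two disjoint sets of $m$ values. A *setting* sends $m$ of the variables to the first set and the others to the second. It is *feasible* if both halves can be matched to their sets within their domains. A *joint setting* of several switches is feasible if each of its settings is.

**Definition 3 (Trap)** Let $M$ and $h$ be positive integers. A *trap* has a dead value $j$ and five intervals, in the order
$$j<E_1<Z_1<W<Z_2<E_2,$$
with $|Z_1|=|Z_2|=M$ and $|E_1|=|E_2|=3M$. It has the following parts, which share no variables or values:

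(i) a *core* $C$ of $2M+1$ variables with value set $Z=Z_1\cup Z_2$, where every core domain has at least $4h$ values in each of $Z_1$ and $Z_2$;

(ii) some *crossing switches*, each with its first set to the left of $j$ and its second set in $W$;

(iii) two switches called *guards*, with first sets $E_1$ and $E_2$ and second sets in $W$.

At least half of the joint settings of all the switches must be feasible. Finally, the variables outside these parts must have an *outer matching* to the values outside these parts other than $j$.

The core has too many variables for its values. However, an interval that covers the core also covers $W$, so a Hall box that exposes the shortage must name the variables sent to $W$. The guards control the intervals that cover only part of the core. What remains is a pigeonhole problem. For that step we adapt Beame and Pitassi's proof [1] of Haken's theorem [10], with a subadditive measure as in Ben-Sasson and Wigderson [2].

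**Lemma 1 (Trap)** *Suppose that a problem has a trap whose core and switches have $g$ variables, and whose crossing switches have $R$ joint settings. Then every refutation has length at least*
$$\frac{1}{6g^2}\min\left\{R,\ e^{h^3/(6M^2)}\right\}.$$

**Proof:** A *derivation* of a box $D$ is a sequence of subboxes of $D$, ending with $D$, in which each member is empty, is an *axiom* $D\cap H(I,S)$, or is contained in the union of two earlier members. Intersecting every member with a subbox $D'$ gives a derivation of $D'$.

*Step 1: obtaining a derivation.* Let $D^0$ be the box that fixes the outer matching and restricts the $g$ trap variables to the $g-1$ values of the core and switches. Take a refutation of length $\ell$ and follow the propagation from one of its boxes. If a removal changes $D$ to $D'$ because of a nogood or Hall box $J$, then
$$D\cap D^0\subseteq(D'\cap D^0)\cup(J\cap D^0).$$
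The intersection with $D^0$ changes at most $g(g-1)+1\le g^2$ times and ends up empty. List the axioms used in these changes, followed by the successive intersections in reverse order. Doing so for each box of the refutation gives a derivation of $D^0$ of length $s\le3g^2\ell$. Suppose, for a contradiction, that
$$s<\tfrac12\min\left\{R,\ e^{h^3/(6M^2)}\right\}. \tag{1}$$
Since $4h\le M$, we also have $s<2^M/2$.

*Step 2: setting the switches.* For every feasible joint setting, fix an assignment $\sigma$ that realizes it and extends the outer matching. Then $\sigma$ is a bijection from the variables outside $C$ to the values outside $Z\cup\{j\}$.

Call $H(I,S)$ *central* if $I$ meets both $Z_1$ and $Z_2$, so that $W\subseteq I$. Choose a joint setting uniformly at random. We bound the probability that it is feasible and that a given central box contains an extension of $\sigma$. If this happens, the set $S'=\sigma^{-1}(I)$ contains $S\setminus C$, and
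$$|S'|=|I|-|I\cap(Z\cup\{j\})|,\qquad |S\setminus C|\ge|I|-2M. \tag{2}$$

If $Z\subseteq I$, then (2) forces $j\notin I$ and $S'=S\setminus C$. A variable of a crossing switch is then sent to $W$ exactly when it belongs to $S$. This has probability at most $1/R$.

If $Z\not\subseteq I$, then $I$ is disjoint from some $E_i$. By (2), $|S'\setminus S|\le2M$. The guard of $E_i$ sends $3M$ variables to $W$, so at least $M$ of its variables belong to $S$. Moreover, all of its variables in $S$ are sent to $W$. This has probability at most $2^{-M}$.

At least half of the joint settings are feasible. By a union bound, there is a $\sigma$ that has no extension in any central axiom. Intersect the derivation with the box that fixes $\sigma$ and restricts the core to $Z$. All central axioms become empty.

*Step 3: removing wide boxes.* We now assign some core variables. At each stage, let $D$ be the current box, $C'$ the unassigned core variables, and $Z'$ the unused values of $Z$. Thus $|C'|=|Z'|+1$, and $D_x=dom(x)\cap Z'$ for $x\in C'$.

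A member $B$ *excludes* the pair $(x,v)$ if $x\in C'$ and $v\in D_x\setminus B_x$. It is *wide* if it is nonempty and excludes at least $h^2$ pairs. There are at most $6M^2$ pairs, so some pair $(x,v)$ is excluded by at least a fraction $h^2/(6M^2)$ of the wide members. Assign $v$ to $x$, remove $v$ from the other domains, and intersect the derivation with the new box. These members become empty, and no member becomes wide. By (1), no wide member is left after at most $h$ rounds. Every variable of $C'$ still has at least $3h$ values in each $Z_i$.

*Step 4: finding a wide box.* Let $\mu(B)$ be the least size of a set $A\subseteq C'$ on which no assignment in $B$ is injective. Such a set exists because $|C'|>|Z'|$. We have $\mu(\emptyset)=0$ and $\mu(D)>6h$. If $B\subseteq B'\cup B''$, then $\mu(B)\le\mu(B')+\mu(B'')$, as we see by taking the union of the two sets. Let $B$ be the first member with $\mu(B)\ge h$. It is nonempty.

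Suppose that $B$ is contained in the union of two earlier members. A smallest set $A$ then has $h\le|A|<2h$. By Hall's theorem and minimality, $|\bigcup_{x\in A}B_x|<|A|$. Hence $B$ excludes at least $4h$ pairs for each $x\in A$, and is wide.

Otherwise $B$ is an axiom $D\cap H(I,S)$ that is not central. The assigned variables of $S$ take distinct values in $I\setminus Z'$, so $|S\cap C'|>|I\cap Z'|$. It follows that $|S\cap C'|\ge\mu(B)\ge h$. Since $I$ misses some $Z_i$, the box $B$ excludes at least $3h$ pairs for each of these variables, and is again wide. Both cases contradict Step 3. ∎

### 3.2 Finding traps

We place a trap near the left end of $[1,n]$, where about two hulls begin at each value. We first need two lemmas that supply matchings.

**Lemma 2 (Block)** *Fix $m$ variables and $m$ values, and condition on hulls that contain all of these values. The probability that the variables cannot be matched to the values is at most $\varphi(m)$, where $\varphi(m)<1$ and $\varphi(m)=O(e^{-cm})$ for some $c>0$.*

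**Proof:** Endpoints are never deleted, so we may take $\varphi(m)$ to be the probability when all $m^2$ pairs are subject to deletion. Clearly $\varphi(m)<1$. If there is no matching, Hall's theorem gives $i$ variables and $m+1-i$ values with all pairs between them deleted. By symmetry between variables and values,
$$\varphi(m)\le2\sum_{1\le i\le(m+1)/2}\binom mi\binom m{i-1}p^{i(m+1-i)}\le2\sum_{i\ge1}\left(m^2p^{m/2}\right)^i. \qquad ∎$$

**Lemma 3 (Completion)** *There are constants $\varepsilon,c>0$ such that the following holds for large $N$. Take $N$ independent variables over $[1,N]$. At most $\varepsilon N$ of them are* entering *variables, whose domain is $[1,b]$ for a uniform $b$, with each value below $b$ deleted independently with probability $p$. The others are* ordinary *and are drawn as in $\mathcal A(N,p)$. With probability at least $c$, there is a solution in which each of at least $cN$ disjoint pairs of variables can exchange values.*

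**Proof:** In this proof, the hull of an entering variable means $[1,b]$. We take $\varepsilon\le1/20$.

Cut $[1,N]$ into intervals, called blocks, so that the block containing $v$ has size $\Theta(\min(v,N+1-v)^{1/5})$ and the two end blocks are singletons. Cutting greedily from both ends achieves this. A variable is *short* if its hull contains no block. A short variable is ordinary, and its hull meets at most two blocks. The *range* of a short variable is the block containing its left endpoint. The range of any other variable is the union of the blocks in its hull.

Let $s_0$ be a large constant. We condition on the following event, whose probability is bounded away from zero: exactly $s_0$ ordinary hulls are of the form $[1,b]$ with $N/2<b<N$, exactly $s_0$ are of the form $[a,N]$ with $1<a<N/2$, and no other ordinary hull contains $1$ or $N$. The other ordinary hulls, of which there are at least $0.9N$, are then independent random intervals of $[2,N-1]$. The probability that two short variables have the same range is $O\big(N\cdot N^2\cdot(N^{2/5}/N^2)^2\big)=o(1)$.

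Let $I$ be an interval made of blocks, let $m=|I|$ and $s=N-m$, and let $I^+$ be $I$ together with its adjacent blocks. A variable whose range lies in $I$ has its hull in $I^+$. Call $I$ *overloaded* if it contains more than $m$ ranges. There are four cases.

- Suppose $s\le s_0$. Either $s=0$, or $I$ misses $1$ or $N$ and so fails to contain at least $s_0$ ranges. Thus $I$ is not overloaded.
- Suppose $s>s_0$ and $m\ge N/3$. Then $I^+$ misses $s-O(s^{1/5})\ge0.99s$ values of $[2,N-1]$. Each of the other ordinary hulls leaves $I^+$ with probability at least $1-(1-0.99s/N)^2\ge1.3s/N$. The expected number that do so is at least $1.17s$. By Chernoff's bound, $I$ is overloaded with probability $e^{-\Omega(s)}$. There are at most $s+1$ intervals for each $s$, so the total is at most $1/4$ when $s_0$ is large.
- Suppose $\sqrt N\le m<N/3$. None of the $2s_0$ special ranges lies in $I$. Since $|I^+|=(1+o(1))m$, the expected number of ranges in $I$ is at most $(1+o(1))(m^2/N+\varepsilon m)\le m/2$. By Chernoff's bound, the total over these intervals is $o(1)$.
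- Suppose $m<\sqrt N$. Now $|I^+|=O(m)$. The expected number $\nu$ of ranges in $I$ is $O(m^2/N)$ if $1\notin I$, and $O(\varepsilon m)$ if $1\in I$. The probability of overload is at most $(e\nu/(m+1))^{m+1}$. The intervals of the first kind contribute $o(1)$. There is at most one of the second kind for each $m$, and these contribute at most $1/4$ when $\varepsilon$ is small.

With conditional probability at least $1/2-o(1)$, no interval is overloaded and no two short variables share a range. Hall's theorem then lets us send each variable to a block in its range, with every block receiving as many variables as it has values. So far only the hulls have been examined.

A block receives at most one short variable, which takes its left endpoint. Lemma 2 applies to the remaining variables and values of the block. Different blocks succeed independently. The product of their success probabilities is bounded away from zero, because $\varphi(m)<1$ and $\sum_v e^{-\Omega(v^{1/5})}$ converges.

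To obtain the exchanges, run this argument with deletion probability $\sqrt p$, and then restore each deleted value with probability $1-\sqrt p$. Pairing the variables that are not short within each block gives at least $N/3$ disjoint pairs. Independently, each pair can exchange values with probability at least $(1-\sqrt p)^2$. Chernoff's bound completes the proof. ∎

**Lemma 4 (Occurrence)** *There are constants $m_0$ and $\varepsilon'>0$ such that the following holds for every integer $m$ with $m_0\le m\le\varepsilon'\sqrt n$. With probability at least*
$$p^{2m^2}\,2^{-O(m\log m+m^4/n)},$$
*the problem $\mathcal A(n,p)$ has a trap with $O(m^2)$ variables for which the bound of Lemma 1 is at least $2^{2m^2-O(m\log m)}$. In its outer matching, each of $\Omega(n)$ disjoint pairs can exchange values.*

**Proof:** Put $M=\kappa m^2$ and $h=\lfloor(1-p)M/8\rfloor$, where the integer constant $\kappa$ is large enough that $h^3/(6M^2)\ge2m^2$. Starting from 1, lay out $m^2$ values, the value $j$, a stretch of $15M$ *filler* values, and the intervals $E_1,Z_1,W,Z_2,E_2$, with $|W|=6M+m(m-1)$. These fill $[1,\Lambda]$, where $\Lambda=\Theta(m^2)$. Cut $[1,\Lambda]\setminus\{j\}$ into $O(m)$ blocks of $m$ consecutive values.

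Consider the event that:

- no hull is contained in $[1,\Lambda]$, and no hull begins at $j$;
- exactly three hulls begin at each value of the first block;
- exactly $2m$ hulls begin in each other block.

This event partitions $[1,\Lambda]$ into classes of sizes $w_i$ and prescribes the number $k_i$ of hulls that begin in each class. Let $k=\sum k_i=2(\Lambda-1)+m$. Its probability is
$$\frac{n!}{(n-k)!}\Big(1-\frac\Lambda n\Big)^{2(n-k)}\prod_i\frac1{k_i!}\Big(\frac{2w_i(n-\Lambda)}{n^2}\Big)^{k_i}\ \ge\ e^{-O(\Lambda^2/n)}\prod_i\frac{e^{-2w_i}(2w_i)^{k_i}}{k_i!}.$$
There are $O(m)$ factors on the right, each $\Omega(m^{-1/2})$ by Stirling's formula. The probability is thus at least $2^{-O(m\log m+m^4/n)}$.

Condition on this event and on the left endpoints in $[1,\Lambda]$. We give the variables their roles without examining anything else.

- Each value of the first block is matched to one variable that begins there.
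- For $1\le i<m$, the $2m$ unused variables that begin in block $i$ form a crossing switch. Its value sets are block $i+1$ and its own $m$ values of $W$.
- Each filler block receives $m$ variables that begin in the preceding block.
- At least $15M$ unused variables begin to the left of $E_1$. We use $14M+1$ of them for the core and the guards, which get the other $6M$ values of $W$.

Exactly $\Lambda$ variables now have roles, and each hull contains the values that its role requires. The other $n-\Lambda$ variables are to be matched to $[\Lambda+1,n]$. On that interval, at most $2\Lambda$ of them are entering and the rest are ordinary. For small $\varepsilon'$, Lemma 3 gives the matching and the exchanges with probability bounded away from zero.

By Lemma 2, the filler blocks can be matched except with probability $O(m\varphi(m))$. By Chernoff's bound, the core condition holds except with probability $O(M)e^{-\Omega(M)}$. A given joint setting is infeasible with probability at most $2m\varphi(m)+4\varphi(3M)$. By Markov's inequality, more than half are infeasible with at most twice that probability. For large $m_0$, these three conditions hold together with probability at least $1/2$.

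Finally, $j$ is interior to exactly $2m^2+m$ hulls and lies in no others, so it is dead with probability $p^{2m^2+m}$. This event, the three conditions above, and the event of Lemma 3 depend on disjoint random choices, so their probabilities multiply. The trap has $R=\binom{2m}{m}^{m-1}\ge2^{2m^2-O(m\log m)}$ and $g=O(m^2)$. ∎

**Proof of Theorem 1:** Take the least $m\ge m_0$ for which the length $2^{2m^2-O(m\log m)}$ guaranteed by Lemma 4 is at least $2t$. Then $2m^2\le\log t+O(m\log m)$, and hence $m^2=O(1+\log t)$. For small $c$ and large $n$, we have $m\le\varepsilon'\sqrt n$. The probability in Lemma 4 is at least
$$t^{-\alpha}\,2^{-O(m\log m+m^4/n)}.$$
Here $m\log m=o(\log t)$ as $t$ grows, and $m^4/n=O(1+c\log t)$. For small enough $c$, the probability is at least $c\,t^{-\alpha-\eta}$. ∎

### 3.3 A matching upper bound

Let $T$ be a set of values and let $V=[1,n]\setminus T$. The maximal intervals of $V$ are its *runs*. A variable *meets* $T$ if its domain intersects $T$, and otherwise *avoids* $T$. We write $r(x)$ for the number of values of $T$ in the hull of $x$. Given its hull, $x$ avoids $T$ with probability at most $p^{r(x)}$.

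The set $T$ is *deficient* if fewer than $|T|$ variables meet it. Equivalently, more than $|V|$ variables avoid it. Both $T$ and $V$ are then nonempty. A problem without a solution has a deficient set, and a maximum matching yields one in polynomial time. The next lemma applies the enumeration of intervals in [3] to such a set.

**Lemma 5 (Splitting)** *If a set $S$ of $|V|+1$ variables avoids $T$, then backtracking with bounds consistency can prove unsatisfiability with at most $\prod_{x\in S}(r(x)+1)$ failures.*

**Proof:** Split the domain of each $x\in S$ at the values of $T$ in its hull. Once this is done, every variable of $S$ is confined to one run. Some run has more variables than values, so bounds consistency fails. ∎

We sum this bound over the possible deficient sets, beginning with those that have a small complement.

**Lemma 6 (Small complement)** *For every $\beta>0$ there is a $\delta\in(0,1)$ with the following property. Sum $\prod_{x\in S}(r(x)+1)^\beta$ over all $T$ with $1\le|V|\le\delta n$ and all sets $S$ of $|V|+1$ variables that avoid $T$. The expectation of the sum is at most 1.*

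**Proof:** Let $u=|V|+1$, and suppose that $V$ has $u-k$ runs, where $k\ge1$. Every run has at most $k$ values. Given a left endpoint in $V$ and the number $r(x)$, a right endpoint in $V$ is confined to one run. Hence
$$\mathbb E\big[(r(x)+1)^\beta\,\mathbf 1\{x\text{ avoids }T\}\big]\le\frac{\Gamma uk}{n^2},\qquad\text{where }\Gamma=2\sum_{r\ge0}(r+1)^\beta p^r.$$
Choosing the lengths and starting points of the runs shows that the number of such sets $V$ is at most
$$2^u\frac{n^{u-k}}{(u-k)!}\le\Big(\frac{2en}u\Big)^u\Big(\frac un\Big)^k.$$
There are at most $(en/u)^u$ choices of $S$. Since $u\le2\delta n$, the contribution of $u$ and $k$ is at most
$$\Big(\frac{2e^2\Gamma k}u\Big)^u(2\delta)^k\le2^{-u}\big(2\delta e^{4e^2\Gamma}\big)^k,$$
where we used $y\le e^y$ with $y=4e^2\Gamma k/u$. Take $\delta=e^{-4e^2\Gamma}/4$ and sum over $u$ and $k$. ∎

For the other deficient sets, we first simplify $T$. Fix positive integers $G$ and $Q$. Cut $[1,n]$ into *cells* of $G$ consecutive values, the last possibly shorter. A cell is *dense* if it contains at least $Q$ values of $T$. Let $U$ be the union of the dense cells.

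A deficient set $T$ is *reduced* if each of $T\cap U$ and $T\cup U$ either equals $T$ or is not deficient. Replacing $T$ by one of these sets does not change $U$. Thus at most two replacements turn any deficient set into a reduced one.

**Lemma 7 (Large complement)** *For $0<\beta<\alpha$ and $0<\delta<1$ there are $G$ and $Q$ with the following property. Sum $\prod_{x\text{ avoids }T}(r(x)+1)^\beta$ over all reduced deficient sets with $|T|\le(1-\delta)n$. The expectation of the sum is $O(1)$.*

**Proof:** Put $\lambda=2^\beta p<1$, so that
$$(r+1)^\beta p^r\le\lambda^r\qquad\text{for all }r\ge0. \tag{3}$$
Let $\gamma=\delta/4$, $y_1=e^{-\gamma}$, $y_2=(1-\lambda)/2$ and $c=\min(y_2,\gamma^2)$. Note that $y_2\le y_1<1$. We choose $G$ at the end, and let $Q=O(\log G)$ be the least positive integer with $G\lambda^Q\le\gamma^2/2$.

Fix a nonempty $T$ with $|T|\le(1-\delta)n$. Let $n_1$ count the variables that meet $T\cap U$. Let $n_2$ count the other variables that meet $T$. Let $n_3$ count the variables that avoid $T$ but meet $U$. If $T$ is deficient and reduced, then
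$$n_1\le|T|,\qquad n_2\le|T\setminus U|,\qquad n_3\ge|U\setminus T|. \tag{4}$$
Indeed, deficiency says that $n_1+n_2<|T|$. If $T\not\subseteq U$, then $n_1\ge|T\cap U|$, which gives the second inequality. If $U\not\subseteq T$, then $n_1+n_2+n_3\ge|T\cup U|$, which gives the third. In the other cases these inequalities are trivial.

Give each variable a weight $\xi$. The weight is $y_1$ if it is counted by $n_1$, $y_2$ if by $n_2$, $G(r(x)+1)^\beta$ if by $n_3$, and $(r(x)+1)^\beta$ otherwise. By (4) and independence, the expected contribution of $T$ is at most
$$y_1^{-|T|}\,y_2^{-|T\setminus U|}\,G^{-|U\setminus T|}\,(\mathbb E\xi)^n. \tag{5}$$

Using (3), we bound the expected weight of a variable given its hull.

- If the hull misses $T\cup U$, the weight is 1.
- If it intersects $T$ but not $U$, the expected weight is at most $y_2+\lambda=1-y_2$.
- If it contains a dense cell, the expected weight is at most $y_1+G\lambda^Q\le1-\gamma+\gamma^2$.
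- If it intersects $U$ but contains no dense cell, the expected weight is at most $1+G$.

In the last case an endpoint lies in a dense cell. Suppose that this is the left endpoint. Its cell is either the cell of the right endpoint or the last dense cell before that one, which leaves at most $2G$ choices for each right endpoint. By symmetry there are at most $4Gn$ such hulls, with total probability at most $8G/n$.

Let $u_1$ be the probability of the second case, and let $u_2$ be the probability that the hull intersects $U$. Then
$$\mathbb E\xi\le1-y_2u_1-(\gamma-\gamma^2)u_2+8G(G+1)/n. \tag{6}$$
Put $d=|T\cap U|\le(1-\delta)n$. Considering only the endpoints gives
$$nu_2\ge n\big(1-(1-d/n)^2\big)\ge(1+4\gamma)d.$$
Since $\gamma\le1/4$, it follows that $y_1^{-d}\le\exp\big((\gamma-2\gamma^2)nu_2\big)$.

Let $k$ be the number of values outside a longest run of $V$, so that $k\ge|T|$. A hull misses $T$ only when both endpoints lie in the same run, which has probability at most $1-k/n$. Thus $u_1+u_2\ge k/n$. Combining these estimates, (5) is at most
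$$e^{8G(G+1)}\,(y_1y_2)^{-|T\setminus U|}\,G^{-|U\setminus T|}\,e^{-ck}. \tag{7}$$

It remains to sum over $T$. For a given $k$, the longest run has at most $k+1$ positions. The values outside it meet at most $k/G+4$ cells. The two middle factors of (7) form a product over the cells, in which a cell disjoint from $T$ has factor 1. Summing the factor of one cell over all of its possible intersections with $T$ gives at most
$$\Phi=\Big(1+\frac G{y_1y_2}\Big)^Q+\Big(1+\frac1G\Big)^G.$$
The first term covers intersections with fewer than $Q$ values, and the second covers the others. We have $\ln\Phi=O(\log^2G)$, whereas $c$ does not depend on $G$. Choose $G$ so that $\ln\Phi\le cG/2$. The whole sum is then at most
$$e^{8G(G+1)}\,\Phi^4\sum_{k\ge1}(k+1)e^{-ck/2}=O(1). \tag{8}$$
∎

**Proof of Theorem 2:** The rule computes a maximum matching. If it is a solution, the rule branches toward it, and no failure occurs. Otherwise the rule finds a deficient set, reduces it, and branches as in Lemma 5. We take $\delta$ from Lemma 6, and then $G$ and $Q$ from Lemma 7. On every problem, $F^\beta$ is at most the total of the sums in these two lemmas. The tail bound follows from Markov's inequality. ∎

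## 4 Further results

We now compare the threshold with two other choices of solver. We first consider the lexicographic variable ordering, one of the two orderings tested on these problems in [14]. Here a trap of constant size is enough to cause thrashing.

**Theorem 3 (Lexicographic ordering)** *For every fixed $0<p<1$ there is a $c>0$ such that, for large $n$, the following holds with probability at least $c$. Chronological backtracking without learning that assigns the variables of $\mathcal A(n,p)$ in the order $x_1,x_2,\dots$ fails at least $2^{cn}$ times. This holds for every value ordering, with bounds or range consistency.*

**Proof:** Apply Lemma 4 with a constant $m$ for which the bound of Lemma 1 exceeds 1. With probability bounded away from zero, we get a trap of constant size and $\Omega(n)$ exchangeable pairs. A random permutation of the variables does not change the distribution. With probability bounded away from zero, it gives all trap variables indices above $n/2$. With probability $1-o(1)$, by Chebyshev's inequality, at least half of the pairs have a member with index at most $n/2$. When both events occur, there are $2^{\Omega(n)}$ outer matchings whose restrictions to the first $\lfloor n/2\rfloor$ variables are distinct.

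For each such matching, form the box $D^0$ from the proof of Lemma 1. Viewed as a problem, this box still has the trap, so it has no refutation of length 1. Propagation from it therefore ends in a nonempty box $P$. By monotonicity, propagation from a box that contains $P$ never removes a value of $P$.

Since the problem has no solution, the search explores its whole tree. It thus reaches a node where the first $\lfloor n/2\rfloor$ variables are assigned as in $P$. Different restrictions give disjoint subtrees, and each subtree contains a failure. ∎

We next consider a change to the propagator. The algorithms for bounds consistency take the capacity of $[a,b]$ to be $b-a+1$, even if some of its values are dead. *Compressed bounds consistency* discards the currently dead values before each call and numbers the others consecutively. For values in $[1,n]$, this takes one counter per value, constant time per value removal, and $O(n)$ time per call. The algorithm of [14] is then run unchanged.

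Reasoning about unused values is a familiar way to strengthen a permutation constraint (see, e.g., [4]). The next theorem shows that, with suitable branching, it removes the power-law tail altogether.

**Theorem 4 (Compression)** *For every fixed $0<p<1$ and every $\beta>0$, there is a polynomial-time branching rule, guided by a maximum matching, under which backtracking with compressed bounds consistency on $\mathcal A(n,p)$ satisfies $\mathbb E[F^\beta]=O(1)$.*

**Proof:** Lemma 6 holds for every $\beta$. We therefore change the rule of Theorem 2 only when the reduced set has $|T|\le(1-\delta)n$.

Put $\lambda=\sqrt p$, and choose $r_0\ge1$ such that $(r+1)^\beta p^r\le\lambda^r$ for all $r\ge r_0$. Using this $\lambda$, choose the constants as in the proof of Lemma 7. Let $\zeta=c/(16Gr_0^{\beta+1})$, and call a run *long* if it has at least $\zeta n$ values. Let $T_0$ consist of the $r_0$ nearest values of $T$ on each side of each long run, or all values on that side if there are fewer. Then $|T_0|\le2r_0/\zeta=O(1)$.

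For each $v\in T_0$, branch on which variable takes $v$, with a last branch that removes $v$ from all domains. Since $T$ is deficient, there are at most $|T|$ branches for each $v$. Then take a set $S$ of $|V|+1$ variables that avoid $T$, and split their domains at the values of $T\setminus T_0$.

At a leaf that has not already failed, suppose that $a$ values of $T_0$ have been assigned. The other values of $T_0$ are dead. The maximal intervals of $V\cup T_0$ then contain the domains of at least $|V|+1+a$ variables, but at most $|V|+a$ values that are not dead. Compressed bounds consistency therefore fails. Writing $r'(x)$ for the number of values of $T\setminus T_0$ in the initial hull of $x$, we obtain
$$F\le|T|^{|T_0|}\prod_{x\text{ avoids }T}(r'(x)+1).$$

We repeat the proof of Lemma 7 with $r'$ in place of $r$ in the weights. In place of (3), we need
$$(r'+1)^\beta\Pr[x\text{ avoids }T\mid\text{hull}]\le\lambda^r.$$
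This holds if $r=0$, if $r\ge r_0$, or if an endpoint lies in $T$. It also holds if $r<r_0$ and an endpoint lies in a long run, because then $r'=0$.

In the remaining case, the endpoints lie in different runs, neither of them long, with fewer than $r_0$ values of $T$ between them. One endpoint is among the $k$ values outside the longest run. Given that endpoint, the other has at most $2r_0\zeta n$ choices. This case has probability at most $4r_0\zeta k/n$, and the weight is at most $Gr_0^\beta$. It therefore adds at most $ck/(4n)$ to (6).

The $k$th term of (8) is thus multiplied by at most $e^{ck/4}$, and by a further $k^{O(1)}$ to account for $|T|^{\beta|T_0|}$. The series still converges. ∎

## 5 Conclusions

We determined how far better search can extend bounds consistency of the alldifferent constraint on the random problems of López-Ortiz et al. For interval solvers, the best possible tail exponent is $\log_2(1/p)$. Range consistency, restarts and nogood learning do not improve it, and the expected number of failures is exponential for $p>1/2$. Skipping dead values in the propagator removes this limit.

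Our results are asymptotic, and they do not determine the expectation at $p=1/2$. Our upper bounds also rely on a maximum matching to choose the branches. It remains open whether a cheaper heuristic attains them.
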